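# How Much Correlation Can Sufficient Canonical Correlation Analysis Lose on Log-Concave Views?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sufficient canonical correlation analysis (S-CCA) reduces two views, one after the other, to dimensions $d_1$ and $d_2$ while preserving conditional means. It loses no population correlation when both regressions are linear. We study its worst case, over all sufficient projections and ambient dimensions, when each view only has a log-concave density. For $r\le\min(d_1,d_2)$, the geometric mean of the first $r$ residuals $1-\rho_j^2$ grows by a factor of at most $Cd_1d_2/r^2$. An example attains this order when $r\ge\log(d_1/r)$, and comes within a logarithm of it otherwise. Over all canonical pairs, the worst loss of Gaussian information has exact order $d_1\log(2+d_2/d_1)$. The upper bounds follow from an inequality for predicting $k$ coordinates of a log-concave vector from $d$ others: the error determinant of the best linear predictor is at most $(1+Cd/k)^k$ times that of the conditional mean. This is optimal up to the universal constant $C$. Its proof uses the recent centered logarithmic Brunn–Minkowski, thin-shell and Kannan–Lovász–Simonovits theorems.**

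***Index Terms*—Canonical correlation analysis, sufficient dimension reduction, linearity condition, log-concave distributions, lower bounds, conditional entropy.**

## I. Introduction

Canonical correlation analysis (CCA) [1] describes the linear dependence between centered random vectors $\mathbf x\in\mathbb R^p$ and $\mathbf y\in\mathbb R^q$ through the singular values $\rho_1\ge\rho_2\ge\cdots$ of
$$\mathrm{Var}(\mathbf x)^{-1/2}\,\mathrm{Cov}(\mathbf x,\mathbf y)\,\mathrm{Var}(\mathbf y)^{-1/2}.$$
To limit overfitting, Guo, Ding, Liu and Xue [2] proposed sufficient CCA (S-CCA). It applies CCA to $\mathbf x'=B_1^T\mathbf x$ and $\mathbf y'=B_2^T\mathbf y$, where $B_1$ and $B_2$ have $d_1<p$ and $d_2<q$ orthonormal columns and satisfy
$$E(\mathbf y\mid\mathbf x)=E(\mathbf y\mid\mathbf x'),\tag{1}$$
$$E(\mathbf x'\mid\mathbf y)=E(\mathbf x'\mid\mathbf y').\tag{2}$$
Their Theorem 1 shows that the optimal correlation is preserved if $E(\mathbf y|\mathbf x)$ and $E(\mathbf x|\mathbf y)$ are linear. Their implementation, however, uses a kernel method designed for nonlinear regressions, and their experiments score tens of canonical pairs at once. We ask how far the guarantee extends to that setting.

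Some assumption is needed. Let $\mathbf x=(g,g^2-1)$ with $g$ standard normal, and let $\mathbf y$ consist of $g^2-1$ and an independent normal coordinate. Retaining only $g$ satisfies (1) and turns a correlation of one into zero. We therefore assume that each view has a log-concave density, and leave their dependence unrestricted.

Earlier work on the linearity condition falls into three groups. The first seeks exact linearity of $E(\mathbf x|B^T\mathbf x)$. Requiring it for every $B$ forces elliptical symmetry [3].

The second group proves approximate linearity for most projections of a high-dimensional vector [4], [5]. The projections in (1) and (2) depend on the joint law and may be exceptional.

The third group compares linear and optimal prediction through generalized variances and entropy. A distribution-dependent coefficient that controls the comparison is studied in [6]. For log-concave laws, the slicing theorem [7] gives a universal bound. Its sharp form [8], together with the entropy chain rule, bounds the ratio of error determinants by $(2\pi/e)^{d+k}$ for $d$ predictors and $k$ outputs. This is exponential in $d$ when $k$ is small, and unbounded as $k$ grows. Treating the outputs one direction at a time cannot give less than $(1+d)^k$, because a single output can lose a factor $1+d$.

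In this paper, we prove the bound $(1+Cd/k)^k$, which has the correct dependence on both dimensions. It controls each of the two reductions in S-CCA. We then construct views for which the two losses multiply.

Section II defines the loss and states the main theorem. Sections III and IV prove the upper and lower bounds, and Section V concludes.

## II. The loss of sufficient CCA

All statements concern population quantities. The letters $c,C$ denote positive universal constants, which may change between occurrences. We write $|K|$ for volume and $h$ for differential entropy. Define
$$L(Y|X)=\mathrm{Var}(Y)-\mathrm{Cov}(Y,X)\mathrm{Var}(X)^{-1}\mathrm{Cov}(X,Y),\qquad S(Y|X)=E\,\mathrm{Var}(Y|X).$$
These are the error covariances of the best affine predictor and of the conditional mean.

Pad the canonical correlations with zeros, and put
$$W_r(\mathbf x,\mathbf y)=\prod_{j\le r}(1-\rho_j^2),\qquad I_G(\mathbf x,\mathbf y)=-\frac12\sum_{j\ge1}\log(1-\rho_j^2).$$
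Thus $W_r$ is Wilks' criterion for the first $r$ pairs. The *Gaussian information* $I_G$ is the mutual information of a Gaussian pair with the same covariance. For $r\le q$, eigenvalue interlacing gives
$$W_r(\mathbf x,\mathbf y)=\min_{V\in\mathbb R^{q\times r},\ \mathrm{rank}\,V=r}\frac{\det L(V^T\mathbf y|\mathbf x)}{\det\mathrm{Var}(V^T\mathbf y)}.\tag{3}$$

Fix $d_1,d_2\ge1$. Call $(\mathbf x,\mathbf y,B_1,B_2)$ *admissible* if each view is centered with a log-concave density and (1)–(2) hold. The dimensions $p>d_1$ and $q>d_2$ are arbitrary. Let $\lambda_r$ and $\iota$ be the smallest numbers such that every admissible model satisfies
$$W_r(\mathbf x',\mathbf y')\le\lambda_r^{\,r}\,W_r(\mathbf x,\mathbf y),\qquad I_G(\mathbf x,\mathbf y)\le I_G(\mathbf x',\mathbf y')+\iota .$$

**Theorem 1.** *For all $d_1,d_2\ge1$:*

*1) if $1\le r\le\min(d_1,d_2)$, then*
$$c\,\frac{d_1d_2}{r\,(r+\log(d_1/r))}\le\lambda_r\le C\,\frac{d_1d_2}{r^2};\tag{4}$$

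*2) the loss over all pairs satisfies*
$$c\,d_1\log(2+d_2/d_1)\le\iota\le C\,d_1\log(2+d_2/d_1).\tag{5}$$

By (4), S-CCA loses only a constant factor per pair when $r$ is proportional to both retained dimensions.

The asymmetry of (5) is also informative. Under linear regressions the order of the reductions is immaterial [2, Corollary 1], but here it changes the worst case. If the views retain $1$ and $d$ dimensions, the worst loss has order $\log(2+d)$ in one order and $d$ in the other.

The loss arises because a discarded coordinate can imitate a nonlinear function of the retained ones. Log-concavity limits the precision of such imitation, and several discarded coordinates must share the available precision. The next section makes this quantitative.

## III. Theoretical analysis of the loss

We proceed in three steps. Theorem 2 bounds a conditional entropy, Theorem 3 compares the two error determinants, and Corollary 1 applies the comparison to one sufficient reduction.

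We use Prékopa's theorem that marginals of log-concave functions are log-concave, together with the following known results. The first three are recent, and we cite them from preprints.

**Lemma 1.**

*1) (Centered logarithmic Brunn–Minkowski inequality [10], extending the symmetric case [9].) If convex bodies $K_+,K_-$ have centroid $0$ and support functions $\sigma_+,\sigma_-$, then*
$$\Big|\big\{z:\ u^Tz\le\sqrt{\sigma_+(u)\sigma_-(u)}\ \text{ for all }u\big\}\Big|\ge\sqrt{|K_+||K_-|}.$$

*2) (Thin shell [11].) A centered log-concave $Z\in\mathbb R^k$ with identity covariance satisfies $\mathrm{Var}(\|Z\|^2)\le C_0k$, with $C_0$ universal.*

*3) (Kannan–Lovász–Simonovits; see [12] and the proofs cited there.) Such a $Z$ satisfies $\mathrm{Var}\,\varphi(Z)\le C_PE\|\nabla\varphi(Z)\|^2$ for smooth $\varphi$, with $C_P$ universal.*

*4) (Bourgain–Milman [13].) A symmetric convex body $U\subset\mathbb R^k$ and its polar satisfy $|U|\,|kU^\circ|\ge c^k$.*

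Part 3 is needed only for Theorem 3 with $k>d$. In particular, (4) does not depend on it.

For a centered vector $Z$ with a log-concave density supported on a convex body $K$, write
$$\Lambda(\theta)=\log Ee^{\theta^TZ},\qquad \Lambda^*(v)=\sup_\theta\{\theta^Tv-\Lambda(\theta)\}.$$
Every $v\in\operatorname{int}K$ is the mean of a unique exponential tilt of $Z$, and $\Lambda^*=\infty$ outside $K$. Our first lemma says that if the mean can be moved cheaply to both $v$ and $-v$, then translates of $K$ in that direction overlap substantially.

**Lemma 2.** *Let $Z\in\mathbb R^N$ be centered, with density $f(z)=e^{-h_0-a^Tz}\mathbf 1_K(z)$ on a convex body $K$. If $\pm v\in\operatorname{int}K$ and $0<t<1$, then*
$$P(Z+tv\in K,\ Z-tv\in K)\ge(1-t^2)^{N/2}\exp\Big(-\frac{\Lambda^*(v)+\Lambda^*(-v)}2\Big).\tag{6}$$

*Proof.* The tilts with means $\pm v$ have entropies
$$h_\pm=h_0\pm a^Tv-\Lambda^*(\pm v).$$
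For $M\ge2$, let $H=\{(z_1,\dots,z_M)\in(\mathbb R^N)^M:\sum_i z_i=0\}$ and
$$K_\pm=(K\mp v)^M\cap H.$$
These are convex bodies in $H$. They are invariant under permutations of the $z_i$, so their centroids are $0$.

Center the tilt with mean $\pm v$ and take $M$ independent copies. The log-density of one copy is affine on its support and has mean $-h_\pm$. The product density therefore equals $e^{-Mh_\pm}$ throughout $K_\pm$. Hence $e^{-Mh_\pm}|K_\pm|$ is the density at $0$ of the sum of the copies divided by $\sqrt M$. By the local central limit theorem it has a positive finite limit, so
$$M^{-1}\log|K_\pm|\to h_\pm.\tag{7}$$

Let $K_0\subset H$ be the body formed from $K_\pm$ in part 1 of Lemma 1, and let $D=(K-tv)\cap(K+tv)$. Take any half-space $\{u^Tz\le b\}$ containing $K$. The functional $u^Tz_i$ is at most $b\mp u^Tv$ on $K_\pm$, so it is at most $\sqrt{b^2-(u^Tv)^2}$ on $K_0$. By Cauchy–Schwarz,
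$$\sqrt{1-t^2}\sqrt{b^2-(u^Tv)^2}+t|u^Tv|\le b.$$
Thus $\sqrt{1-t^2}\,K_0\subset D^M\cap H$, and Lemma 1 gives
$$|D^M\cap H|\ge(1-t^2)^{N(M-1)/2}\sqrt{|K_+||K_-|}.$$
On the other hand,
$$e^{-Mh_0}|D^M\cap H|=M^{N/2}(f\mathbf 1_D)^{*M}(0)\le M^{N/2}\|f\|_\infty P(Z\in D)^{M-1}.$$
Take $M$-th roots and use (7). □

Next we show that many moves of the mean of $Y$ are cheap, even when the mean of $X$ is held fixed. The proof adapts Eldan and Klartag's derivation of slicing from thin-shell bounds [14] to a regression residual.

**Lemma 3.** *Let $Z=(X,Y)$ be centered, with $Y\in\mathbb R^k$ and a log-concave density supported on a convex body. Then*
$$\mathcal V=\{v\in\mathbb R^k:\Lambda^*(0,v)+\Lambda^*(0,-v)\le k\}$$
*has volume at least $c^k\sqrt{\det L(Y|X)}$.*

*Proof.* Take independent copies $(X_1,Y_1)$ and $(X_2,Y_2)$, and set
$$\tilde X=(X_1,X_2,Y_1+Y_2),\qquad\tilde Y=(Y_1-Y_2)/2,$$
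$$\Psi(u)=\min_a\log Ee^{a^T\tilde X+u^T\tilde Y}.$$
The minimizer is unique and smooth in $u$. The function $\Psi$ is even, convex and nonnegative, with $\Psi(0)=0$ and
$$\Psi^*(v)=\Lambda^*(0,v)+\Lambda^*(0,-v).$$

Let $E_u$ denote expectation under the minimizing tilt, so that $E_u\tilde X=0$. Let $R_u$ be the residual of the affine regression of $\tilde Y$ on $\tilde X$ under this tilt. Differentiating $E_u\tilde X=0$ shows that the derivative of the log-density in a direction $\theta$ is $\theta^TR_u$. Consequently
$$L_u:=\nabla^2\Psi(u)=E_u(R_uR_u^T)\succ0,\qquad L_0=L(Y|X)/2,$$
$$\partial_\theta L_u=E_u\big[(\theta^TR_u)R_uR_u^T\big].$$
In the last formula, the change in the regression coefficients contributes nothing, because $R_u$ is orthogonal to affine functions of $\tilde X$.

Under $E_u$, the vector $L_u^{-1/2}R_u\in\mathbb R^k$ is centered and log-concave with identity covariance. The thin-shell bound gives
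$$|\partial_\theta\log\det L_u|=\Big|E_u\big[(\theta^TR_u)\|L_u^{-1/2}R_u\|^2\big]\Big|\le\sqrt{C_0k\;\theta^TL_u\theta}.\tag{8}$$

Let $U=\{\Psi\le k\}$, a symmetric convex body. For $u\in U$, Taylor's formula gives $\int_0^1(1-s)\,u^TL_{su}u\,ds\le k$. Hence $\int_0^{1/2}\sqrt{u^TL_{su}u}\,ds\le\sqrt k$, and (8) yields
$$\det L_{u/2}\ge e^{-\sqrt{C_0}\,k}\det L_0.$$
For $u,u'\in U$, convexity gives $\nabla\Psi(u/2)^Tu'/2\le\Psi((u+u')/2)\le k$. So the injective map $\nabla\Psi$ sends $U/2$ into $2kU^\circ$, and a change of variables gives
$$|kU^\circ|\ge c^k|U|\det L(Y|X).$$
Multiply by $|kU^\circ|$ and apply part 4 of Lemma 1. This gives $|kU^\circ|^2\ge c^k\det L(Y|X)$.

It remains to check that $kU^\circ\subset\mathcal V$. Let $v\in kU^\circ$. For $u\in U$ we have $u^Tv-\Psi(u)\le k$. For $u\notin U$, convexity gives $\Psi(u)\ge k\|u\|_U\ge u^Tv$, where $\|\cdot\|_U$ is the norm with unit ball $U$. Thus $\Psi^*(v)\le k$. □

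The third lemma converts overlap into entropy. It is a conditional version of the perspective argument of Fradelizi, Madiman and Wang [15, Theorem 2.9].

**Lemma 4.** *If $(X,Y)$ has a log-concave density $f$ and $Y\in\mathbb R^k$, then*
$$\iiint\sqrt{f(x,y+v)f(x,y-v)}\,dx\,dy\,dv\le e^{h(Y|X)}.\tag{9}$$

*Proof.* Put $J(\alpha)=\int\big(\int f^{1/\alpha}dy\big)^\alpha dx$. The left side of (9) equals $2^{-k}J(2)$.

Write $f=e^{-\Phi}$. Perspectives of convex functions are convex, so by Prékopa's theorem
$$G(x,\beta)=\log\int e^{-\beta\Phi(x/\beta,\,y/\beta)}\,dy$$
is jointly concave for $\beta>0$. Taking a perspective again,
$$\alpha\, G(x/\alpha,1/\alpha)=\log\Big[\alpha^{-k\alpha}\Big(\int f^{1/\alpha}dy\Big)^\alpha\Big]$$
is jointly concave in $(x,\alpha)$. Hence $\ell(\alpha)=\log J(\alpha)-k\alpha\log\alpha$ is concave.

Since $\ell(1)=0$, we have $\ell(2)\le-2\ell(1/2)$. Two applications of Jensen's inequality give $\log J(1/2)\ge-h(Y|X)/2$. Therefore $J(2)\le2^ke^{h(Y|X)}$. □

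**Theorem 2.** *If $(X,Y)\in\mathbb R^d\times\mathbb R^k$ has a log-concave density, then*
$$h(Y|X)\ge\frac12\log\det L(Y|X)-\frac k2\log\Big(1+\frac dk\Big)-Ck.\tag{10}$$

*Proof.* Let $Z=(X,Y)$ have density $e^{-\Phi}$. Introduce $T$ so that $(Z,T)$ has density $e^{-\tau}\mathbf 1\{\tau\ge\Phi(z)\}$. Let $T'$ be the residual of the affine regression of $T$ on $Z$, and replace $X$ by $(X,T')$. This leaves $L(Y|X)$ unchanged and does not increase $h(Y|X)$. The new density is log-affine on a convex set in dimension $N=d+k+1$.

Condition on a large ball and recenter. As the radius grows, the covariance and the joint and marginal entropies converge by dominated convergence. We may therefore assume the setting of Lemma 2.

Take $t^2=k/(N+k)$, so that $(1-t^2)^{N/2}\ge e^{-k/2}$. For a log-affine density,
$$\sqrt{f(z+w)f(z-w)}=f(z)\,\mathbf 1\{z\pm w\in K\}.$$
If $v$ is interior to the convex set $\mathcal V$, then $(0,\pm v)\in\operatorname{int}K$, and Lemma 2 gives
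$$\iint\sqrt{f(x,y+tv)f(x,y-tv)}\,dx\,dy\ge e^{-k}.$$
Lemmas 3 and 4 now imply
$$e^{h(Y|X)}\ge e^{-k}t^k|\mathcal V|\ge(ct)^k\sqrt{\det L(Y|X)}.$$
Finally, $t^{-2}\le3(1+d/k)$. □

For $d=0$, (10) is the slicing theorem. For uncorrelated $X$ and $Y$, it bounds their mutual information by $\frac k2\log(1+d/k)+Ck$.

When $k$ is much larger than $d$, the term $Ck$ is too costly for our purpose. We remove it from the determinant bound with the next lemma, whose use of the Bochner formula follows Klartag [16].

**Lemma 5.** *Let $Z$ be centered with covariance $\Sigma$ and density $e^{-z^TQz/2}f_0(z)$, where $Q\succeq0$ and $f_0$ is log-concave and compactly supported. Then, for every $\theta$,*
$$\big\|\Sigma^{-1/2}E[(\theta^TZ)ZZ^T]\Sigma^{-1/2}\big\|_F^2\le4C_P\,\theta^T(\Sigma-\Sigma Q\Sigma)\theta.\tag{11}$$

*Proof.* Convolving $f_0$ with a small Gaussian and recentering changes all moments arbitrarily little. Also, (11) is invariant under linear changes of variables. So it suffices to treat $\Sigma=I$ and a smooth positive density $e^{-\Phi}$ with $\nabla^2\Phi\succeq Q$.

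Let $\mathcal L=\Delta-\nabla\Phi^T\nabla$. For $\varphi\in C_c^\infty$, put $b=E\nabla\varphi$ and $G=E(\nabla\varphi\,Z^T)$. The Bochner formula gives
$$E(\mathcal L\varphi)^2=E\|\nabla^2\varphi\|_F^2+E\big(\nabla\varphi^T\nabla^2\Phi\,\nabla\varphi\big)\ge C_P^{-1}\|G\|_F^2+b^TQb.$$
For the first term we applied part 3 of Lemma 1 and Bessel's inequality to each $\partial_j\varphi$. For the second we used Jensen's inequality.

Integration by parts gives $b=-E(Z\,\mathcal L\varphi)$ and $G+G^T=-E(ZZ^T\mathcal L\varphi)$. The functions $\mathcal L\varphi$ are dense among the centered $L^2$ functions [17]. Let $-\mathcal L\varphi\to\theta^TZ$, and use $\|G+G^T\|_F\le2\|G\|_F$. □

**Theorem 3.** *If $(X,Y)\in\mathbb R^d\times\mathbb R^k$ has a log-concave density, then*
$$\det L(Y|X)\le\Big(1+\frac{Cd}k\Big)^k\det S(Y|X).\tag{12}$$

*Proof.* For $k\le d$, combine Theorem 2 with
$$h(Y|X)\le h\big(Y-E(Y|X)\big)\le\tfrac12\log\det\big(2\pi e\,S(Y|X)\big).$$
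For $k>d$, it suffices to prove
$$\log\det L(Y|X)\le\log\det S(Y|X)+2C_Pd,\tag{13}$$
because $e^{2C_Pd/k}\le1+(e^{2C_P}-1)d/k$.

We may assume compact support. Indeed, under conditioning on growing balls, $L$ converges. Moreover, $S$ is bounded above by the second moment of the original residual $Y-E(Y|X)$, which converges to the original $S$.

We use stochastic localization [18] in the coordinates of $X$ only. Observe $O_s=sX+\beta_s$, where $\beta$ is an independent Brownian motion. Given the observations up to time $s$, the density of $Z=(X,Y)$ is proportional to $e^{O_s^Tx-s\|x\|^2/2}f(x,y)$.

Let $\Sigma_s$ be its covariance, $A_s$ the $X$-block, and $L_s$ the Schur complement of $A_s$. Let $\Pi$ be the coordinate projection onto $X$. Put $H_i=E_s(\bar X_i\bar Z\bar Z^T)$, where bars denote centering under the conditional law. The localization equation for the covariance is
$$d\Sigma_s=\sum_{i\le d}H_i\,d\tilde\beta_{i,s}-\Sigma_s\Pi\Sigma_s\,ds,\tag{14}$$
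with $\tilde\beta$ a Brownian motion. By Itô's formula, the drift of $\log\det\Sigma_s$ is
$$-\operatorname{tr}A_s-\frac12\sum_{i\le d}\|\Sigma_s^{-1/2}H_i\Sigma_s^{-1/2}\|_F^2,$$
while the drift of $\log\det A_s$ is at most $-\operatorname{tr}A_s$.

Apply Lemma 5 with $Q=s\Pi$ to the first $d$ coordinate vectors. The drift of $\log\det L_s=\log\det\Sigma_s-\log\det A_s$ is then at least
$$-2C_P\operatorname{tr}(A_s-sA_s^2).$$
The same lemma and compact support bound the martingale coefficients, so we may take expectations.

By (14), $\frac d{ds}E\operatorname{tr}A_s=-E\operatorname{tr}A_s^2$. Also $sA_s\preceq I$, since the right side of (11) is nonnegative. Therefore
$$\int_0^sE\operatorname{tr}(A_u-uA_u^2)\,du=s\,E\operatorname{tr}A_s\le d.$$
Using $L_s\preceq\mathrm{Var}_s(Y)$ and the concavity of $\log\det$, we obtain
$$\log\det L(Y|X)-2C_Pd\le E\log\det L_s\le\log\det E\,\mathrm{Var}_s(Y).$$
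Since $O_s/s\to X$, martingale convergence gives $E\,\mathrm{Var}_s(Y)\to S(Y|X)$. This proves (13). □

**Corollary 1.** *Let $\mathbf x$ have a log-concave density, let $\mathbf y\in\mathbb R^q$ have a nonsingular covariance, and suppose (1) holds. For $r\ge1$ and $k=\min(r,q)$,*
$$W_r(\mathbf x',\mathbf y)\le(1+Cd_1/k)^k\,W_r(\mathbf x,\mathbf y).\tag{15}$$

*Proof.* We may assume $r=k$. Let $u=V^T\mathbf y$ attain (3), and let $R$ be its residual after affine regression on $\mathbf x'$. If $\mathrm{Var}(R)$ is singular, the left side of (15) is zero. Otherwise, normalize $V$ so that $\mathrm{Var}(R)=I$.

Complete $\mathbf x'$ to a linear coordinate system $(\mathbf x',\mathbf x'')$ with $\mathrm{Var}(\mathbf x'')=I$ and $\mathrm{Cov}(\mathbf x',\mathbf x'')=0$. With $M=\mathrm{Cov}(\mathbf x'',R)$,
$$L(u|\mathbf x')=I,\qquad L(u|\mathbf x)=I-M^TM.$$
By (1), $E(R|\mathbf x)$ is a function of $\mathbf x'$. Hence $M=\mathrm{Cov}(E(\mathbf x''|\mathbf x'),R)$, and Bessel's inequality gives
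$$MM^T\preceq\mathrm{Var}\big(E(\mathbf x''|\mathbf x')\big)=I-S(\mathbf x''|\mathbf x').$$

If $M=0$, then (15) follows from (3). Otherwise, let $O$ be an orthonormal basis of the range of $M$, of dimension $j\le k$, and put $Y=O^T\mathbf x''$. Then $L(Y|\mathbf x')=I$, and Theorem 3 gives
$$\det(I-M^TM)=\det(I-O^TMM^TO)\ge\det S(Y|\mathbf x')\ge(1+Cd_1/j)^{-j}.$$
Since $(1+Cd_1/j)^j$ increases with $j$, (3) completes the proof. □

*Proof of the upper bounds in Theorem 1.* Apply Corollary 1 to $(\mathbf x,\mathbf y)$ using (1), and then to $(\mathbf y,\mathbf x')$ using (2). For $r\le\min(d_1,d_2)$ this gives
$$\lambda_r\le(1+Cd_1/r)(1+Cd_2/r),$$
which proves the upper bound in (4).

For arbitrary $r$, the first step costs at most $e^{Cd_1}$. The second costs at most $(1+Cd_2/d_1)^{d_1}$, because $\mathbf x'$ has only $d_1$ coordinates. Taking logarithms proves the upper bound in (5). □

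## IV. Examples

We now prove the lower bounds. In every S-CCA model below, $\mathrm{Cov}(\mathbf x',\mathbf y')=0$, so S-CCA retains no correlation at all.

### A. Loss in one view

Let $g\in\mathbb R^d$ have independent coordinates with density $e^{-|t|}/2$. Split it into $k$ blocks $g_j$ whose sizes $m_j$ differ by at most one. With independent standard exponentials $e_j$, set
$$s_j=\|g_j\|_1-m_j,\qquad\zeta_j=s_j+e_j-1.$$
The pair $(g,\zeta)$ has density proportional to $e^{-\sum_j\zeta_j}$ on a translated convex cone, so it is log-concave. Such densities are also extremal in the varentropy bound [15, Remark 2.5].

Since $s_j$ has variance $m_j$ and is uncorrelated with $g$,
$$S(\zeta|g)=I,\qquad h(\zeta|g)=k,\qquad\det L(\zeta|g)=\prod_j(1+m_j)=:\pi(d,k).$$
Write $d/k=m+\vartheta$ with $m$ an integer and $0\le\vartheta<1$. Then
$$\pi(d,k)^{1/k}=(1+m)^{1-\vartheta}(2+m)^\vartheta\ge1+m+\vartheta\log2\ge1+\frac d{2k}.\tag{16}$$
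Thus Theorems 2 and 3 are optimal up to $C$ for all $d$ and $k$.

For $k\le d$, the canonical correlations between $(g,\zeta)$ and $s$ satisfy $1-\rho_j^2=1/(1+m_j)$, up to ordering. This gives two admissible models.

*Model 1.* Take $d=d_1$, $\mathbf x=(g,\zeta)$ and $\mathbf x'=g$. Let $\mathbf y=(s,\mathbf y')$, with $\mathbf y'\in\mathbb R^{d_2}$ an independent standard Gaussian. Condition (1) holds because $s$ is a function of $g$. Condition (2) holds because $E(g|\mathbf y)=0$.

*Model 2.* Take $d=d_2$, $k\le\min(d_1,d_2)$, $\mathbf y=(g,\zeta)$ and $\mathbf y'=g$. Let $\mathbf x'$ be $s$ padded to dimension $d_1$ with independent Gaussians, and let $\mathbf x$ have one more such coordinate. Condition (1) holds by independence, and (2) holds because $s$ is a function of $g$.

Taking $k=r\le\min(d_1,d_2)$ in both models gives
$$\lambda_r\ge1+\frac{\max(d_1,d_2)}{2r}.\tag{17}$$
With $k=d_1$, Model 1 gives $\iota\ge\frac{d_1}2\log2$. When $d_2\ge d_1$, Model 2 gives $\iota\ge\frac{d_1}2\log(1+\frac{d_2}{2d_1})$. Together these prove the lower bound in (5).

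### B. Losses that multiply

If $d_1<2r$ or $d_2<16r$, then (17) already implies the lower bound in (4). Assume otherwise, and put
$$m=\lfloor d_1/r\rfloor-1\ge\frac{d_1}{3r},\qquad R^2=64(r+\log m).$$
We build a nearly Gaussian nonlinear feature in the first view and a nearly Gaussian noise in the second. We then couple them so that the discarded part of $\mathbf x$ reveals the noise in $\mathbf y$, while (1) and (2) hold exactly. Write $\mathcal D(\cdot)$ for relative entropy with respect to the standard Gaussian.

*1) The nonlinear feature.* Let $g$ consist of $r$ blocks of size $m$, distributed as in Section IV-A. With independent standard exponentials $e_j,e_j'$, set
$$U_j=\frac{\|g_j\|_1+2e_j-m-2}{\sqrt m},\qquad U_j'=\frac{\|g_j\|_1+2e_j'-m-2}{\sqrt m}.$$
The terms $\|g_j\|_1$ cancel in the exponent of the density of $(g,U,U')$. This density is therefore log-affine on a convex set, and hence log-concave.

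The variable $U_j$ is centered with variance $1+4/m$. The variable $\|g_j\|_1$ is Gamma with shape $m$, and its entropy is $\frac12\log(2\pi em)+O(1/m)$ by Stirling's formula. Adding independent noise does not decrease entropy. Thus
$$\mathcal D(U)\le Cr/m,\qquad E\|U-U'\|^2=8r/m.\tag{18}$$

*2) The noise.* Let $\varepsilon\in\mathbb R^r$ be independent of the above, with density proportional to $e^{-\phi}$, where
$$\phi(t)=\max_{\|u\|\le R}\big\{u^Tt-\|u\|^2/2\big\}.$$
We have $\phi(t)\le\|t\|^2/2$, with equality for $\|t\|\le R$. For $\|t\|>R$ we have $\phi(t)\ge R\|t\|/2$. Therefore
$$\begin{aligned}\mathcal D(\varepsilon)&\le(2\pi)^{-r/2}\int_{\|t\|>R}\tfrac12\|t\|^2e^{-R\|t\|/2}\,dt\\&\le e^{-R^2/8}(2\pi)^{-r/2}\int e^{-R\|t\|/4}\,dt\le e^{-R^2/8}\Big(\frac{4\sqrt{er}}R\Big)^r\le\frac1m.\end{aligned}\tag{19}$$
The second inequality uses $\frac12\|t\|^2e^{-R\|t\|/8}\le64/R^2\le1$.

*3) The quadratic signal.* There are symmetric $d_2\times d_2$ matrices $A_1,\dots,A_r$ such that, for all $u\in\mathbb R^r$,
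$$\Big\|\sum_ju_jA_j\Big\|_{\rm op}\le\|u\|,\qquad\Big\|\sum_ju_jA_j\Big\|_F^2\ge c\,d_2\|u\|^2.\tag{20}$$

To see this, take independent standard Gaussian elements $G_j$ of the space of symmetric matrices with the Frobenius norm. Apply a union bound to $\sum_ju_j\,v^TG_jw$ over $1/6$-nets of the three unit spheres, which contain at most $13^{r+2d_2}$ triples. It gives $\|\sum_j u_jG_j\|_{\rm op}\le C\sqrt{d_2}\|u\|$ for all $u$, with probability above $1/2$.

The map $u\mapsto\sum_j u_jG_j$ is a standard Gaussian matrix of size $\frac{d_2(d_2+1)}2\times r$. With probability at least $1-e^{-2}$, its smallest singular value is at least $d_2/\sqrt2-\sqrt r-2\ge d_2/4$ [19]. Both events can occur together, and rescaling proves (20).

Let $\eta\sim\mathcal N(0,I_{d_2})$ be independent of everything so far, and define
$$F_j(\eta)=\frac{\eta^TA_j\eta-\operatorname{tr}A_j}{2R}.$$
Then
$$\mathrm{Cov}(F(\eta),\eta)=0,\qquad\mathrm{Var}\,F(\eta)\succeq c\,d_2R^{-2}I.\tag{21}$$
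For every $a\ge1$, the pair $(\eta,F(\eta)+a\varepsilon)$ is log-concave. Indeed, up to a constant, its negative log-density at $(\eta,\xi)$ is
$$\max_{\|u\|\le R}\Big\{\tfrac12\|\eta\|^2+a^{-1}u^T(\xi-F(\eta))-\tfrac12\|u\|^2\Big\},$$
and each function in this maximum is convex by (20).

*4) The coupling.* Put $V_\pm=(\varepsilon\pm U)/\sqrt2$. By rotation invariance, (18) and (19), we have $\mathcal D(V_+,V_-)\le Cr/m$. By the chain rule, the same bound holds for the mean relative entropy of the conditional law of $V_-$ given $V_+$.

Talagrand's inequality [20] bounds the squared quadratic transport distance to the standard Gaussian by $2\mathcal D$. Apply it to these conditional laws and to the law of $\varepsilon$, and use the triangle inequality. Transporting $V_-$ optimally to the law of $\varepsilon$, conditionally on $V_+$, produces a function $\varepsilon^*$ of $(V_+,V_-)$ such that
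$$\varepsilon^*\overset{d}=\varepsilon,\qquad\varepsilon^*\text{ is independent of }V_+,\qquad E\|\varepsilon^*-V_-\|^2\le Cr/m.\tag{22}$$

*5) The model.* Define
$$w=F(\eta)+\varepsilon+U=F(\eta)+\sqrt2\,V_+,\qquad\xi=F(\eta)+\sqrt2\,\varepsilon^*,$$
$$\mathbf x=(g,w,U'),\quad\mathbf x'=(g,w),\qquad\mathbf y=(\eta,\xi),\quad\mathbf y'=\eta.$$
The dimension of $\mathbf x'$ is $r(m+1)\le d_1$. If necessary, append the same independent Gaussian coordinates to $\mathbf x'$ and $\mathbf x$ until it equals $d_1$.

The view $\mathbf y$ is log-concave by step 3. The view $\mathbf x$ is a surjective linear image of the independent log-concave vectors $(g,U,U')$ and $F(\eta)+\varepsilon$. It therefore also has a log-concave density.

Knowing $\mathbf x$ is equivalent to knowing $(\mathbf x',e')$, and $e'$ is independent of $(\mathbf x',\mathbf y)$. This proves (1).

Knowing $\mathbf y$ is equivalent to knowing $(\eta,\varepsilon^*)$, which is independent of the centered vector $V_+$. Hence $E(w|\mathbf y)=F(\eta)$. Changing the sign of $g$ leaves $\mathbf y$ unchanged, so $E(g|\mathbf y)=0$. This proves (2).

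By (21) and independence, $\mathrm{Cov}(\mathbf x',\mathbf y')=0$, so $W_r(\mathbf x',\mathbf y')=1$. On the other hand, $w-2U'$ is linear in $\mathbf x$, and
$$\xi-(w-2U')=\sqrt2\,(\varepsilon^*-V_-)+2(U'-U).$$
By (18) and (22), $\operatorname{tr}L(\xi|\mathbf x)\le Cr/m$. Now (3), (21) and the arithmetic–geometric mean inequality give
$$W_r(\mathbf x,\mathbf y)^{1/r}\le\frac{CR^2}{m\,d_2}\le C\,\frac{r\,(r+\log(d_1/r))}{d_1d_2}.$$
This proves the lower bound in (4) and completes the proof of Theorem 1. □

## V. Conclusions

For log-concave views, the exact guarantee of S-CCA under linear regressions has an approximate counterpart that holds for every sufficient pair of projections. The worst factor lost per pair has order $d_1d_2/r^2$ when $\log(d_1/r)\le r\le\min(d_1,d_2)$. The worst loss of Gaussian information has order $d_1\log(2+d_2/d_1)$. Neither depends on the ambient dimensions.

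Three questions remain open. For $r<\log(d_1/r)$, the two sides of (4) differ by a factor of order $\log(d_1/r)/r$. Our examples make each view log-concave separately, and we have not determined the loss under joint log-concavity. Finally, Section IV-A shows that the constant in (12) is at least $1$, and we do not know whether $C=1$ suffices.
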